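# The Quantum Paninski Theorem via a Random Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the problem of deciding, from $n$ copies of a mixed state $\rho\in\mathbb C^{d\times d}$, whether $\rho$ is maximally mixed or $\epsilon$-far from it in trace distance. O'Donnell and Wright [OW15] proved that the copy complexity is $\Theta(d/\epsilon^2)$. Their lower bound rests on the representation theory of the symmetric group, and the shorter proofs found since rest on concentration theorems for random matrices. We give a proof that uses neither.

- The hard states come from a random perfect matching with a random phase on each edge. The lower bound then follows from Cauchy–Schwarz and a count of the fixed points of a random permutation.
- The proof covers every dimension $d\ge2$, and it recovers the explicit bound $n\ge .15\,d/\epsilon^2$ of [OW15] for even $d$.

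We include the standard proof of the upper bound, so that the whole theorem is proved from first principles.

## 1 Introduction

Suppose a device is meant to emit $d$-dimensional particles in a completely random state. Its actual output is described by a density matrix $\rho$, and it is working correctly if $\rho$ equals the *maximally mixed state* $I/d$. To check this, we may collect $n$ particles and perform any joint measurement on them. The question is how large $n$ must be.

**Definition 1.1.** An *$\epsilon$-tester for mixedness* using $n$ copies is a measurement of $\rho^{\otimes n}$, with outcomes "accept" and "reject", that meets two requirements.

- (Completeness) It accepts with probability at least $2/3$ when $\rho=I/d$.
- (Soundness) It rejects with probability at least $2/3$ when $d_{\rm tr}(\rho,I/d)\ge\epsilon$.

No state is farther than $1-1/d$ from $I/d$, so we assume throughout that $d\ge2$ and $0<\epsilon\le1-1/d$.

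### 1.1 Related work

The classical counterpart is testing whether a distribution on $d$ points is uniform, which takes $\Theta(\sqrt d/\epsilon^2)$ samples. Paninski [Pan08] proved the lower bound by pairing up the points and shifting mass in a random direction within each pair.

In the quantum setting, Childs, Harrow, and Wocjan [CHW07] proved a lower bound of $\Omega(d)$ for constant $\epsilon$. The tight bound $\Theta(d/\epsilon^2)$ is the "quantum Paninski theorem" of O'Donnell and Wright [OW15, Theorem 1.10]. It is the first of their four main results and the one we treat here. Nearly all of its difficulty lies in the lower bound, of which we know three earlier proofs.

1. The original proof reduces to weak Schur sampling. It then computes a chi-squared distance using shifted Schur polynomials, the structure constants of Kerov's algebra, and $2$-quotients of partitions.
2. O'Donnell and Wadhwa [OW25, Section 4.1] gave a far shorter proof, the simplest we know of and the closest to ours. Their quantum Ingster–Suslina method reduces the problem to bounding the moment generating function of a quadratic polynomial in a Haar-random unitary. They obtain that bound from concentration of measure on the unitary group.
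3. Doosti, Sweke, and Wadhwa [DSW26, Appendix A] applied the same method to the dense random-sign perturbations of Liu and Acharya [LA24], for $d\ge6$ and small $\epsilon$. These perturbations do not always give valid states, so the proof needs a rescaling step and a tail bound on the operator norm of a random matrix.

### 1.2 Our results

We give an elementary proof of the following explicit form of the theorem.

**Theorem 1.2** ([OW15])**.** *Let $m=\lfloor d/2\rfloor$.*

1. *There is an $\epsilon$-tester for mixedness using $\lceil 13d/\epsilon^2\rceil$ copies.*
2. *If $\epsilon\le m/d$, then every $\epsilon$-tester for mixedness uses more than $.6\,m^2/(d\epsilon^2)$ copies. This quantity equals $.15\,d/\epsilon^2$ for even $d$, and is at least $d/(15\epsilon^2)$ for all $d$.*

Part 2 has the same constant and the same range of $\epsilon$ as the lower bound proved in [OW15], for both even and odd $d$. Section 4 extends the $\Omega(d/\epsilon^2)$ bound to every $\epsilon$ bounded away from $1$.

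### 1.3 Overview of our techniques

As in [OW25], we perturb $I/d$ by a random traceless Hermitian matrix $\boldsymbol W$ and compute a second moment. Two things are needed. The eigenvalues of $\boldsymbol W$ should be of order $1$, and the overlap $\operatorname{tr}(\boldsymbol W\boldsymbol W')$ of two independent draws should have an exponential moment bounded independently of $d$.

The earlier proofs take $\boldsymbol W$ to be dense, and this is why they need random matrix theory. We take it to be the adjacency matrix of a random bipartite perfect matching, with a random phase on each edge. Its eigenvalues are then $\pm1$ by construction. Only edges common to both matchings contribute to the overlap, and on average there is just one such edge. The overlap has heavier tails than a Gaussian, but this does no harm, because we need its moment generating function only at a small constant.

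This choice of hard states is our contribution. The second-moment reduction is due to [OW25]. The upper bound is that of [OW15], in the language of swap operators used by Bădescu, O'Donnell, and Wright [BOW19].

The ingredients of the construction also have precedents. It may be viewed as Paninski's construction moved off the diagonal, with the pairing kept secret. Off-diagonal block perturbations were used against unentangled measurements by Chen, Li, and O'Donnell [CLO22]. The overlap of two random matchings appears in a classical second-moment bound of Addario-Berry, Broutin, Devroye, and Lugosi [ABDL10].

## 2 Preliminaries

Random variables are written in boldface. A *state* is a positive semidefinite matrix of trace $1$. If $\rho$ has eigenvalues $\eta_1,\dots,\eta_d$, then its trace distance from $I/d$ is
$$d_{\rm tr}(\rho,I/d)=\frac12\sum_{a=1}^d\Bigl|\eta_a-\frac1d\Bigr|.$$

We use two standard descriptions of measurement. First, any tester is given by a matrix $0\preceq M\preceq I$, and it rejects a state $\sigma$ with probability $\operatorname{tr}(M\sigma)$. Second, measuring a Hermitian matrix $X$ in the state $\sigma$ yields a real outcome $\boldsymbol x$ with $\mathbf E[\boldsymbol x]=\operatorname{tr}(X\sigma)$ and $\mathbf E[\boldsymbol x^2]=\operatorname{tr}(X^2\sigma)$.

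For Hermitian $A$ and $B$, the Cauchy–Schwarz inequality reads $\operatorname{tr}(AB)^2\le\operatorname{tr}(A^2)\operatorname{tr}(B^2)$.

## 3 Testing mixedness

This section proves Theorem 1.2.

### 3.1 The upper bound

Let $S_{jk}$ be the operator on $(\mathbb C^d)^{\otimes n}$ that swaps factors $j$ and $k$, and put $\theta=4\epsilon^2/d$.

**Average Swap Tester.** Given $\rho^{\otimes n}$:

1. Measure $X=\binom n2^{-1}\sum_{j<k}S_{jk}$, obtaining $\boldsymbol x$.
2. Accept if and only if $\boldsymbol x\le 1/d+\theta/2$.

*Proof of Theorem 1.2, part 1.* Take $n=\lceil13d/\epsilon^2\rceil$, so that $n\theta\ge52$. Let $\eta$ be the spectrum of $\rho$, and write
$$p_r=\sum_a\eta_a^r,\qquad \delta=\sum_a(\eta_a-1/d)^2=p_2-1/d.$$

In an eigenbasis of $\rho$, the state $\rho^{\otimes n}$ is a random word of $n$ independent letters drawn from $\eta$. So if $P$ permutes the tensor factors, then $\operatorname{tr}(P\rho^{\otimes n})$ is the probability that $P$ fixes this word. In particular, $\mathbf E[\boldsymbol x]=p_2=1/d+\delta$. Likewise, a product of two swaps has expectation $1$, $p_3$, or $p_2^2$, according as the swaps share two, one, or no indices.

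The quantity $p_3-p_2^2$ is the variance of $\eta_{\boldsymbol a}$ for $\boldsymbol a\sim\eta$. It is therefore at most $\sum_a\eta_a(\eta_a-1/d)^2\le\delta$. Each swap shares exactly one index with $2(n-2)$ others, so
$$\mathbf{Var}[\boldsymbol x]=\frac{(1-p_2^2)+2(n-2)(p_3-p_2^2)}{\binom n2}\le\frac4{n^2}+\frac{4\delta}n.$$

**Completeness.** If $\rho=I/d$, then $\delta=0$. By Chebyshev's inequality, the tester rejects with probability at most $16/(n\theta)^2<1/3$.

**Soundness.** If $d_{\rm tr}(\rho,I/d)\ge\epsilon$, then $\delta\ge\theta$ by Cauchy–Schwarz. The tester accepts only if $\boldsymbol x$ falls at least $\delta/2$ below its mean. By Chebyshev's inequality, this has probability at most
$$\frac{16}{(n\delta)^2}+\frac{16}{n\delta}\le\frac{16}{52^2}+\frac{16}{52}<\frac13.\qquad\blacksquare$$

### 3.2 The lower bound: the hard states

Let $G$ be the set of $m\times m$ matrices with exactly one nonzero entry in each row and column, where each nonzero entry lies in $\{\pm1,\pm i\}$. This is a finite group of unitary matrices.

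Assume $\epsilon\le m/d$ and put $\alpha=\epsilon d/m\le1$. For $U\in G$, define
$$W_U=\begin{pmatrix}0&U\\U^\dagger&0\end{pmatrix},\qquad \rho_U=\frac{I+\alpha W_U}{d},$$
where $W_U$ is padded with a zero row and column if $d$ is odd.

The unpadded matrix $W_U$ is Hermitian and traceless, and it squares to the identity. Its eigenvalues are thus $+1$ and $-1$, each with multiplicity $m$. Hence $\rho_U$ is a state, and $d_{\rm tr}(\rho_U,I/d)=\alpha m/d=\epsilon$.

We will show that the average of $\rho_U^{\otimes n}$ is nevertheless close to maximally mixed.

**Theorem 3.1.** *Let $\sigma=\mathbf E[\rho_{\boldsymbol U}^{\otimes n}]$, where $\boldsymbol U$ is uniform on $G$, and let $t=n\alpha^2/d$. Then*
$$d^n\operatorname{tr}(\sigma^2)\le\exp(\sinh^2t).$$

We first deduce the lower bound from this estimate.

*Proof of Theorem 1.2, part 2.* Let $M$ describe an $\epsilon$-tester, and write $D=d^n$. Completeness gives $p:=\operatorname{tr}(M)/D\le1/3$. Soundness, averaged over $\boldsymbol U$, gives $q:=\operatorname{tr}(M\sigma)\ge2/3$.

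Since $M^2\preceq M$, we have $\operatorname{tr}((M-pI)^2)\le Dp(1-p)\le 2D/9$. By Cauchy–Schwarz,
$$\frac19\le(q-p)^2=\Bigl(\operatorname{tr}\bigl[(M-pI)(\sigma-I/D)\bigr]\Bigr)^2\le\frac29\bigl(D\operatorname{tr}(\sigma^2)-1\bigr).\tag{1}$$

Thus $D\operatorname{tr}(\sigma^2)\ge3/2$, and Theorem 3.1 gives $\sinh^2t\ge\ln(3/2)>.4054>\sinh^2(.6)$. We conclude that $t=nd\epsilon^2/m^2$ exceeds $.6$. $\blacksquare$

### 3.3 Proof of Theorem 3.1

Since $W_U$ and $W_V$ are traceless,
$$d\operatorname{tr}(\rho_U\rho_V)=1+\frac{\alpha^2}{d}\operatorname{tr}(W_UW_V)=1+\frac{2\alpha^2}{d}\operatorname{Re}\operatorname{tr}(U^\dagger V).$$
This quantity is nonnegative, because $\rho_U$ and $\rho_V$ are positive semidefinite.

Let $\boldsymbol U,\boldsymbol V$ be independent and uniform on $G$. Then $\boldsymbol U^\dagger\boldsymbol V$ is also uniform on $G$, and so $1+x\le e^x$ gives
$$d^n\operatorname{tr}(\sigma^2)=\mathbf E\bigl[(d\operatorname{tr}(\rho_{\boldsymbol U}\rho_{\boldsymbol V}))^n\bigr]\le\mathbf E\bigl[\exp(2t\operatorname{Re}\operatorname{tr}\boldsymbol U)\bigr].\tag{2}$$

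The matrix $\boldsymbol U$ consists of a uniformly random permutation of $\{1,\dots,m\}$ and $m$ independent uniform phases. Let $\boldsymbol f$ be the number of fixed points of the permutation. For $0\le k\le m$, each $k$-element set is fixed pointwise with probability $(m-k)!/m!$. Summing over these sets gives $\mathbf E\binom{\boldsymbol f}{k}=1/k!$.

Given the permutation, $\operatorname{tr}\boldsymbol U$ is a sum of $\boldsymbol f$ independent phases. Each contributes to the expectation in (2) a factor of $\frac14(e^{2t}+2+e^{-2t})=1+s$, where $s=\sinh^2t$. Therefore
$$\mathbf E\bigl[\exp(2t\operatorname{Re}\operatorname{tr}\boldsymbol U)\bigr]=\mathbf E\bigl[(1+s)^{\boldsymbol f}\bigr]=\sum_{k=0}^m s^k\,\mathbf E\binom{\boldsymbol f}{k}=\sum_{k=0}^m\frac{s^k}{k!}\le e^s.\tag{3}$$

This proves Theorem 3.1, and with it Theorem 1.2. $\blacksquare$

## 4 Two extensions

Neither of the following is needed for Theorem 1.2.

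### 4.1 Extension to large $\epsilon$

The $\Omega(d/\epsilon^2)$ bound cannot hold with a uniform constant all the way up to $\epsilon=1-1/d$. At that distance the far states are pure, and a constant number of swap tests suffices. The next proposition, applied when $\epsilon>1/3$, shows that the bound does hold for all $\epsilon\le\epsilon_0$, for any fixed $\epsilon_0<1$.

**Proposition 4.1.** *Let $k\ge3$ be an integer and suppose $\epsilon\le1-2/k$. Then every $\epsilon$-tester for mixedness uses more than $d/k^2$ copies.*

*Proof.* At least one copy is always needed, so assume $d\ge k^2$. Now take $m=\lfloor d/k\rfloor$, and draw $\boldsymbol U_1,\dots,\boldsymbol U_k$ independently and uniformly from $G$. Let $\boldsymbol W$ have $(a,b)$ block $\boldsymbol U_a\boldsymbol U_b^\dagger$ for $a\ne b$ and zero diagonal blocks, and pad it with zeros to size $d\times d$.

The unpadded matrix is $\boldsymbol B\boldsymbol B^\dagger-I$, where $\boldsymbol B$ stacks the $\boldsymbol U_a$ vertically and satisfies $\boldsymbol B^\dagger\boldsymbol B=kI$. Its eigenvalues are therefore $k-1$, with multiplicity $m$, and $-1$, with multiplicity $(k-1)m$. So $\boldsymbol\rho=(I+\boldsymbol W)/d$ is a state, and its distance from $I/d$ is
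$$(k-1)m/d\ge(1-1/k)(1-k/d)\ge1-2/k\ge\epsilon.$$

For an independent copy $\boldsymbol W'$, the overlap $\operatorname{tr}(\boldsymbol W\boldsymbol W')$ is a sum of $\binom k2$ terms, one for each pair $a<b$. Each term is distributed as $2\operatorname{Re}\operatorname{tr}\boldsymbol U$. Put $\sigma=\mathbf E[\boldsymbol\rho^{\otimes n}]$ and $t=\binom k2n/d$. Arguing as in (2), and then using convexity of the exponential and (3), we get
$$d^n\operatorname{tr}(\sigma^2)\le\mathbf E\bigl[\exp\bigl(\tfrac nd\operatorname{tr}(\boldsymbol W\boldsymbol W')\bigr)\bigr]\le\mathbf E\bigl[\exp(2t\operatorname{Re}\operatorname{tr}\boldsymbol U)\bigr]\le\exp(\sinh^2t).$$
As before, (1) forces $t>.6$, and hence $n>d/k^2$. $\blacksquare$

### 4.2 The chi-squared bound for weak Schur sampling

Let $d$ be even and $\epsilon\le 1/2$, so that $t=4n\epsilon^2/d$ in Theorem 3.1. Weak Schur sampling is a projective measurement $\{\Pi_\lambda\}$ whose outcome distribution on $\rho^{\otimes n}$ depends only on the spectrum of $\rho$. Let $p$ be this distribution for $I/d$, and let $q$ be the one for the spectrum $(1\pm2\epsilon)/d$ shared by the states $\rho_U$.

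The lower bound of [OW15] passes through the estimate $d_{\chi^2}(q,p)\le\exp(t^2)-1$, which is their Theorem 4.2. Our construction recovers this too. Cauchy–Schwarz gives $q_\lambda^2=\operatorname{tr}(\Pi_\lambda\sigma)^2\le\operatorname{tr}(\Pi_\lambda)\operatorname{tr}(\Pi_\lambda\sigma^2)$. Since $p_\lambda=\operatorname{tr}(\Pi_\lambda)/d^n$,
$$d_{\chi^2}(q,p)=\sum_\lambda \frac{q_\lambda^2}{p_\lambda}-1\le d^n\operatorname{tr}(\sigma^2)-1.$$
So Theorem 3.1 gives their estimate with $\sinh t$ in place of $t$.

To obtain $t$ itself, draw $\boldsymbol U$ from Haar measure on all $m\times m$ unitaries. The spectrum of $\rho_{\boldsymbol U}$ and inequality (2) are unaffected. Rains [Rai98] showed that $\mathbf E|\operatorname{tr}\boldsymbol U|^{2k}$ equals the number of permutations of $k$ letters with no increasing subsequence longer than $m$, so it is at most $k!$. Since Haar measure is invariant under multiplication by a scalar phase,
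$$\mathbf E\bigl[\exp(2t\operatorname{Re}\operatorname{tr}\boldsymbol U)\bigr]=\sum_{k\ge0}\frac{t^{2k}}{(k!)^2}\,\mathbf E|\operatorname{tr}\boldsymbol U|^{2k}\le\exp(t^2).$$
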